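# Vanishing Query and Key Gradients in Transformers: Exact Rates without Uniform Attention or Assumed Rank Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Transformers are hard to optimize from a random initialization, and one proposed reason is that their queries and keys receive no gradient. Noci et al. (2022) proved this under two hypotheses: attention is uniform, and all tokens are exactly equal. In this work, we remove both hypotheses from their unnormalized architecture and find the exact size of the gradients, at finite width and with the true softmax and ReLU. First, we show that the query and key gradients of attention layer $\ell$ are almost surely $\exp(-e^{(\Lambda+o(1))\ell})$, for an explicit $\Lambda>0$. In a network of depth $L$, the corresponding loss gradients vanish beyond layer $(1+o(1))\Lambda^{-1}\log L$, and this cutoff is sharp. Furthermore, we prove that the tokens align at an exact exponential rate while attention becomes one-hot. Finally, we show that $1/\sqrt L$ is the exact residual scale above which the gradients vanish, and that second moments miss the effect because they diverge.

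## 1 Introduction

The Transformer (Vaswani et al., 2017) is the standard architecture for sequence modelling. Its attention layers use two matrices, the *queries* and the *keys*, to decide which tokens interact. A third matrix, the *values*, determines what is passed between them. A layer can learn where to attend only if the first two receive a gradient.

Dong et al. (2021) showed that stacked attention layers tend to make all tokens equal, a degeneracy called *rank collapse*. Noci et al. (2022) connected this to optimization. Their main theorem says that if attention is uniform and the tokens entering a layer are identical, then the query and key gradients of that layer are zero. They also showed, for uniform attention and a linear activation, that constant residual strengths drive the correlation between tokens to one.

These two results do not combine into a statement about the actual network. As we will see, distinct tokens almost surely never become identical. Their directions align, but their distances grow exponentially. Attention also moves as far from uniform as possible. It therefore remained open whether the gradients really vanish in this model, in which layers, and how fast.

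In this paper, we answer all three questions. Theorem 3.2 gives matching upper and lower bounds for the gradients at every layer, assuming only that the input tokens are distinct and nonzero. The decay is doubly exponential, and only logarithmically many layers escape it. We then develop the result in two directions.

Firstly, we describe the forward pass that causes the decay. We prove almost sure alignment of the tokens with its exact rate (Theorem 3.4). This covers the ReLU activation, which Noci et al. single out as a difficult case.

Secondly, we revisit residual scaling. We show that the $1/\sqrt L$ rule is both necessary and sufficient to keep the query and key gradients of the last attention layer from vanishing (Theorem 3.5). We also explain why an analysis of second moments cannot give our results (Proposition 3.6).

## 2 Background

**Transformers.** We use the single-head, unmasked architecture without layer normalization that Noci et al. (2022) analyze. The tokens at layer $\ell$ are column vectors $x_1^\ell,\dots,x_n^\ell\in\mathbb R^d$, and they form the rows of $X^\ell$. Our weight matrices are the transposes of theirs. One block computes

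$$
M^\ell_{ij}=\frac{\langle Q^\ell x_i^\ell,K^\ell x_j^\ell\rangle}{\sqrt{d_k}},\qquad
A^\ell=\operatorname{softmax}(M^\ell),\qquad
m_i^\ell=\sum_jA_{ij}^\ell x_j^\ell,\qquad S_i^\ell=V^\ell m_i^\ell,
$$

$$
z_i^\ell=x_i^\ell+\alpha_1S_i^\ell,\qquad
x_i^{\ell+1}=z_i^\ell+\alpha_2F_2^\ell\,\sigma(F_1^\ell z_i^\ell).
$$

The softmax acts on rows, and $\sigma$ is the ReLU. The matrices $Q^\ell,K^\ell$ are $d_k\times d$, and the others are $d\times d$. Throughout, $n\ge2$, $d\ge3$ and $d_k\ge1$ are fixed, and the input tokens are distinct and nonzero. Except in Theorem 3.5, the residual strengths $\alpha_1,\alpha_2>0$ are arbitrary constants.

**Initialization.** All weights are independent centered Gaussians. Their variance is $1/d$ in $V^\ell$ and $F_2^\ell$, and $2/d$ in $F_1^\ell$. In $Q^\ell$ and $K^\ell$ it is an arbitrary $\sigma_k^2>0$. This includes the choice $1/d_k$ of Noci et al., as well as any fixed inverse temperature in the softmax. We sample infinitely many layers once, and the network of depth $L$ uses layers $0,\dots,L-1$.

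**Signal Propagation in a Single Network.** The growth of a signal in one draw of the weights is described by Lyapunov exponents. Let $e\in\mathbb R^d$ be a unit vector, and let $g,h\in\mathbb R^d$ be independent standard Gaussians. The exponents of the two residual branches are

$$
\lambda_1=\mathbb E\log\Big\|e+\frac{\alpha_1}{\sqrt d}\,g\Big\|,\qquad
\lambda_2=\mathbb E\log\Big\|e+\frac{\sqrt2\,\alpha_2\|\sigma(h)\|}{d}\,g\Big\|. \tag{1}
$$

Both are positive, and $\lambda_j\to\frac12\log(1+\alpha_j^2)$ as $d\to\infty$ (Appendix A.1). We write

$$
\lambda=\lambda_1+\lambda_2,\qquad \Lambda=\lambda_1+2\lambda_2 .
$$

## 3 Theoretical Results

### 3.1 The Exact Rate of Vanishing for Queries and Keys

We begin with the standard covariance form of the derivative of attention, suppressing the layer index.

**Lemma 3.1.** *Let $C_i=\sum_{j<k}A_{ij}A_{ik}(x_j-x_k)(x_j-x_k)^\top$. For all tokens and all weights,*

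$$
\Big\|\frac{\partial S_i}{\partial Q}\Big\|_F=\frac{\|x_i\|\,\|VC_iK^\top\|_F}{\sqrt{d_k}},\qquad
\Big\|\frac{\partial S_i}{\partial K}\Big\|_F=\frac{\|Qx_i\|\,\|VC_i\|_F}{\sqrt{d_k}},\qquad
\Big\|\frac{\partial S_i}{\partial V}\Big\|_F=\sqrt d\,\|m_i\|.
$$

Equal tokens give $C_i=0$, which recovers the theorem of Noci et al. However, $C_i$ is also small when row $i$ of $A$ is nearly one-hot. This second mechanism is the one at work in the actual network, and it leads to our main result.

**Theorem 3.2** (Unconditional vanishing gradients). *Almost surely, the following hold for every token $i$.*

*(i) For $W^\ell=Q^\ell$ and for $W^\ell=K^\ell$, as $\ell\to\infty$,*

$$
\Big\|\frac{\partial S_i^\ell}{\partial W^\ell}\Big\|_F=\exp\big(-e^{(\Lambda+o(1))\ell}\big).
$$

*(ii) For every $\eta\in(0,1)$, all sufficiently large $L$, all $0\le \ell<L$ and $W\in\{Q^\ell,K^\ell\}$,*

$$
(1-\eta)\lambda L-e^{(1+\eta)\Lambda\ell}\;\le\;\log\Big\|\frac{\partial x_i^L}{\partial W}\Big\|_F\;\le\;(1+\eta)\lambda L-e^{(1-\eta)\Lambda\ell}.
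$$

*(iii) For the values, $\log\|\partial x_i^L/\partial V^\ell\|_F=\lambda L+o(L)$, uniformly in $\ell<L$.*

To prove (i), we use Lemma 3.1 to reduce the gradient to the gap between the two largest logits in row $i$. That gap is comparable to the norm of a token times the distance between two tokens, and Section 3.2 determines both. For (ii) and (iii), we follow a perturbation through the remaining layers and show that it grows at rate $\lambda$. The details are in Appendix A.4.

The two terms in (ii) balance at the layer $\ell_*=\Lambda^{-1}\log L$, which gives a cutoff for the gradient of the loss.

**Corollary 3.3** (Sharp cutoff). *Let $\mathcal L(X^L)$ be a differentiable loss whose gradient grows at most polynomially, and let $\eta\in(0,1)$. Almost surely, for all large $L$,*

$$
\Big\|\frac{\partial\mathcal L}{\partial W}\Big\|_F\le\exp\big(-e^{(1-\eta)\Lambda\ell}\big)
\qquad\text{for all }(1+\eta)\ell_*\le\ell<L,\quad W\in\{Q^\ell,K^\ell\}.
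$$

*Both the rate and the cutoff are attained by $\mathcal L=\frac12(\langle w,x_1^L\rangle-y)^2$, with a fixed label $y$ and an independent standard Gaussian readout $w$. For this loss, almost surely for all large $L$, the gradient norm is at least $\exp(-e^{(1+\eta)\Lambda\ell})$ at every layer, and at least $e^{(1-\eta)\lambda L}$ when $\ell\le(1-\eta)\ell_*$.*

For $\alpha_1=\alpha_2=1$ and large $d$, the cutoff is close to $\frac23\log_2L$. The exponents do not depend on $n$, $d_k$ or $\sigma_k$. In particular, no fixed temperature removes the imbalance between the values and the queries and keys.

### 3.2 Forward Signal Propagation with Softmax and ReLU

We next describe the tokens themselves. Let $\bar x^\ell$ be the mean token.

**Theorem 3.4** (Alignment and saturation). *Almost surely, for all $i\ne k$,*

$$
\frac1\ell\log\|x_i^\ell\|\to\lambda,\qquad
\frac1\ell\log\|x_i^\ell-x_k^\ell\|\to\lambda_2,\qquad
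\frac1\ell\log\frac{\|X^\ell-\mathbf 1_n(\bar x^\ell)^\top\|_F}{\|X^\ell\|_F}\to-\lambda_1 .
$$

*Moreover, there are indices $j_\ell$ such that $\|A^\ell-\mathbf 1_ne_{j_\ell}^\top\|_F=\exp(-e^{(\Lambda+o(1))\ell})$.*

Rank collapse thus occurs in the relative sense, at a rate set by the attention branch alone. The statement concerns individual networks, whereas the correlation studied by Noci et al. is a ratio of expectations.

The main difficulty is that the Lipschitz constant of attention diverges as the tokens grow. We avoid it by using that the softmax is stable under small *relative* changes of its logit differences, whatever their size. Nearly aligned tokens therefore receive nearly the same update, and they keep aligning with probability at least $1/2$. We then show that one ReLU layer followed by one block can nearly align any configuration of large tokens. The proof is in Appendix A.3.

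Noci et al. justify uniform attention by letting $d_k\to\infty$ at fixed depth. Theorem 3.4 shows that this limit does not commute with the limit of large depth.

### 3.3 Dependence on the Scaling of the Residual Branches

We now allow the residual strengths to depend on the depth. The next bound is non-asymptotic.

**Theorem 3.5** (Sharp residual threshold). *Fix $\eta>0$. There are $c,C>0$, depending only on $\eta$, $d_k$, $\sigma_k$ and the input, with the following property. For every $\ell\ge0$ and all $\alpha_1,\alpha_2\in[0,1]$, put $T=\ell(\alpha_1^2+\alpha_2^2)$. Then, with probability at least $1-\eta$,*

$$
c\,e^{cT}-C\;\le\;-\log\Big\|\frac{\partial S_i^\ell}{\partial W}\Big\|_F\;\le\;Ce^{CT}
\qquad\text{for all } i \text{ and } W\in\{Q^\ell,K^\ell\}.
$$

These gradients therefore tend to zero in probability if and only if $T\to\infty$. In the last layer of a network of depth $L$, they stay bounded away from zero in probability exactly when $\alpha_1,\alpha_2=O(1/\sqrt L)$. The proof, in Appendix A.5, replaces the exact exponents by moment bounds that are uniform in the residual strengths.

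### 3.4 Can Second Moments Detect the Vanishing?

Noci et al. state their theorem for the expected squared gradient. Once their hypotheses are dropped, that formulation is false.

**Proposition 3.6.** *For $W^\ell=Q^\ell$ or $W^\ell=K^\ell$, and for every $i$,*

$$
\liminf_{\ell\to\infty}\frac1\ell\log\mathbb E\Big\|\frac{\partial S_i^\ell}{\partial W^\ell}\Big\|_F^2\ge\lambda_1+4\lambda_2>0 .
$$

*Also, $\mathbb E\|\partial x_i^L/\partial W^\ell\|_F^2\ge\alpha_1^2\,\mathbb E\|\partial S_i^\ell/\partial W^\ell\|_F^2$ for every $L>\ell$.*

The expectation is large because of rare draws in which two logits nearly tie (Appendix A.6). A single network contains only finitely many such layers. Second moments therefore predict explosion where the gradients almost surely vanish.

## 4 Related Work

The closest work is that of Noci et al. (2022), whose model and question we adopt. Later analyses of the backward pass rely on limiting regimes or on collapsed states. Cowsik et al. (2024) and Alekseev (2026) compute gradient growth averaged over the initialization. Giorlandino and Goldt (2025) derive expected query and key gradients at infinite width and sequence length, using methods of statistical physics. Wang et al. (2026) bound gradients in post-norm networks under exact collapse. To our knowledge, no earlier result gives the almost sure rate or the logarithmic cutoff above.

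Fedorov et al. (2026), Koubbi et al. (2026) and Agazzi et al. (2026) study clustering in diffusion limits of normalized Transformers. In that setting, Scardala et al. (2026) prove a Lyapunov criterion for local clustering and a sufficient condition for global clustering. They also obtain gradient estimates from a synchronized state, and they distinguish pathwise rates from second-moment rates. Their tokens lie on a sphere, so the logits do not grow with depth.

That large logits produce small gradients was already noted by Vaswani et al. (2017), and it is related to entropy collapse (Zhai et al., 2023). Geshkovski et al. (2023) prove doubly exponential convergence of attention entries to Boolean values, for deterministic time-independent weights in dimension one. Theorem 3.4 is a counterpart for random weights and full blocks.

Our proofs borrow several ideas. Computing Lyapunov exponents by rotation invariance goes back to Cohen and Newman (1984). The sign symmetry of ReLU layers is used by Hanin and Nica (2020). Combining local attraction with reachability is standard in synchronization by noise (Flandoli et al., 2017). Negative powers of distances as supermartingales, and the splitting of perturbations into common and relative parts, also appear in Scardala et al. (2026).

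## 5 Conclusions and Future Work

We proved that the query and key gradients of an unnormalized Transformer vanish without assuming uniform attention or rank collapse. We determined the rate, the affected layers and the critical residual scale. The cause is saturation of the softmax, which accompanies the alignment of the tokens.

Our results concern Gaussian initialization with fixed width and sequence length. They do not cover layer normalization, which stops the growth of the logits. Causal masks, multiple heads and the behaviour after the first optimization steps remain to be studied.

# Appendix

## A Proof of Theorems

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms. The weights of the layers before $\ell$ generate the $\sigma$-field $\mathcal F_\ell$. Within a layer, we reveal the weights in the order $(Q,K),V,F_1,F_2$. We drop the layer index when it is clear, and set

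$$
r=\min_i\|x_i\|,\quad R=\max_i\|x_i\|,\quad \delta=\min_{i\ne k}\|x_i-x_k\|,\quad \Delta=\max_{i,k}\|x_i-x_k\|,\quad \varepsilon=\Delta/\|x_1\|.
$$

The difference between the two largest entries of row $i$ of $M$ is $\gamma_i$. The constants $c,C>0$ may change from line to line and depend on the fixed model parameters. They never depend on $\ell$, $L$ or the current tokens.

### A.1 Preliminaries

We call $v\mapsto v'=v+\alpha Gy$ an *isotropic step* if, conditionally on a $\sigma$-field that determines $v\neq0$ and $y$, the $d\times d$ matrix $G$ has independent $\mathcal N(0,1/d)$ entries.

**Lemma A.1.** *In an isotropic step, put $s=\alpha\|y\|/\|v\|$. Then $v'\ne0$ almost surely and, conditionally,*

$$
\mathbb E\|v'\|^2=(1+s^2)\|v\|^2,\qquad
\mathbb E\|v'\|^{-1/2}\le\Big(1-\frac{\min(s^2,1)}{40}\Big)\|v\|^{-1/2}.
$$

*Proof.* The ratio $\|v'\|/\|v\|$ has the law of $\|e+sg/\sqrt d\|$, which gives the first two claims. For $d\ge3$, the distributional Laplacian of $\|x\|^{-1/2}$ is the locally integrable function $-\frac{2d-5}4\|x\|^{-5/2}$. The heat equation and Jensen's inequality give

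$$
\frac{d}{dt}\mathbb E\big\|e+\sqrt{t/d}\,g\big\|^{-1/2}
=-\frac{2d-5}{8d}\,\mathbb E\big\|e+\sqrt{t/d}\,g\big\|^{-5/2}\le-\frac{(1+t)^{-5/4}}{24}.
$$

Integrating over $[0,s^2]$ yields the bound $1-\frac16(1-(1+s^2)^{-1/4})$. By concavity, $1-(1+s^2)^{-1/4}\ge(1-2^{-1/4})\min(s^2,1)$, and $(1-2^{-1/4})/6>1/40$. ∎

By Lemma A.1 and Jensen's inequality, $\lambda_1,\lambda_2>0$. The logarithms in (1) also have exponential moments near zero that are bounded uniformly in $d$. Their limits as $d\to\infty$ follow from the law of large numbers and uniform integrability.

**Lemma A.2** (Tokens move apart). *Let $v^\ell$ be $x_i^\ell$, or $x_i^\ell-x_k^\ell$ with $i\neq k$. Both sublayers act on $v^\ell$ by isotropic steps. The feed-forward step multiplies the conditional expectation of $\|v\|^{-1/2}$ by at most $1-c\min(\alpha_2^2,1)$, where $c$ depends only on $d$.*

*Proof.* Adding a fictitious token $x_0=z_0=m_0=0$, it suffices to treat differences. The attention step is isotropic with $y=m_i-m_k$. The feed-forward step is isotropic with $v=z_i-z_k$ and $y=\sigma(F_1z_i)-\sigma(F_1z_k)$.

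Replacing $F_1$ by $-F_1$ gives a vector $y'$ with the same law as $y$, and $y-y'=F_1v$. Hence

$$
\mathbb P(\|y\|\ge\|v\|/2)\ge\tfrac12\mathbb P(\|F_1v\|\ge\|v\|),
$$

and the right side is a positive constant. Now apply Lemma A.1. ∎

In particular, the tokens almost surely remain distinct and nonzero after every sublayer. When $\alpha_2>0$, the series $\sum_\ell\mathbb E\|z_i^\ell\|^{-1/2}$ converges, so

$$
\min_i\|z_i^\ell\|\to\infty\quad\text{almost surely.} \tag{2}
$$

To measure how atypical a layer is, let $H_\ell$ be the maximum of $2$, the operator norms of $Q,K,V,V^{-1},F_1,F_2$, and all the ratios

$$
\frac{\|x_i\|\,\|x_j-x_k\|}{|M_{ij}-M_{ik}|}\ \ (j\ne k),\qquad
\frac{\|z_1\|}{|(F_1z_1)_a|}\ \ (a\le d),\qquad
\frac{\|x_1\|}{\|x_1+\alpha_1Vx_1\|}.
$$

This definition immediately gives

$$
\|x_i\|\,\delta/H\le\gamma_i\le H^2\|x_i\|\,\Delta. \tag{3}
$$

**Lemma A.3.** *We have $\mathbb P(H_\ell>t\mid\mathcal F_\ell)\le Ct^{-1/2}$, with $C$ independent of $\alpha_1,\alpha_2$. Almost surely, $H_\ell\le\ell^3$ for all large $\ell$.*

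*Proof.* Operator norms of Gaussian matrices have all moments. The norm of a column of $V^{-1}$ is the reciprocal of the distance from a row of $V$ to the span of the other rows. That distance has the law of $|\mathcal N(0,1/d)|$.

The reciprocal of the first ratio has the law of $\sigma_k^2d_k^{-1/2}\|g\|\,|\xi|$, for independent standard Gaussians $g\in\mathbb R^{d_k}$ and $\xi\in\mathbb R$. It is below $1/t$ only if $|g_1|$ or $|\xi|$ is below $Ct^{-1/2}$. The reciprocal of the second ratio has the law of $|\mathcal N(0,2/d)|$. For the third ratio, use Lemma A.1 and Markov's inequality. A union bound proves the tail estimate, and Borel–Cantelli gives the last claim. ∎

**Lemma A.4** (Relative stability of the softmax). *Let $a,b\in\mathbb R^n$ and $\theta\le1/2$. Suppose that $|(b_j-b_k)-(a_j-a_k)|\le\theta|a_j-a_k|$ for all $j,k$. Then $a$ and $b$ have the same maximizers, and $\|\operatorname{softmax}(a)-\operatorname{softmax}(b)\|_1\le2n\theta$.*

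*Proof.* Corresponding differences have the same sign, so the maximizers agree. Shift both vectors to have maximum zero. Then $|e^{a_j}-e^{b_j}|\le\theta|a_j|e^{-|a_j|/2}\le\theta$. Both normalizing sums are at least one, so normalization at most doubles the $\ell_1$ distance. ∎

**Lemma A.5.** *For each $N$ there are $c_0>0$ and a finite set of unit vectors in $\mathbb R^N$ such that, for any $v_1,\dots,v_n\in\mathbb R^N$, some $f$ in the set satisfies $|\langle f,v_i\rangle|\ge c_0\|v_i\|$ for all $i$.*

*Proof.* For small $c_0$, a uniformly random unit vector violates each inequality with constant $2c_0$ with probability less than $1/n$. Some unit vector therefore satisfies all of them. Take a $c_0$-net of the sphere. ∎

### A.2 A Single Layer: Proof of Lemma 3.1

Differentiating the softmax gives

$$
\sum_j(\mathrm dA_{ij})\,x_j=\sum_jA_{ij}(x_j-m_i)\,\mathrm dM_{ij}
=\sum_{j<k}A_{ij}A_{ik}(x_j-x_k)(\mathrm dM_{ij}-\mathrm dM_{ik}). \tag{4}
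$$

With the tokens held fixed, it follows that

$$
\mathrm dS_i=(\mathrm dV)m_i+d_k^{-1/2}\,VC_i\big(K^\top(\mathrm dQ)x_i+(\mathrm dK)^\top Qx_i\big).
$$

A linear map $\Theta\mapsto P\Theta v$ has Frobenius norm $\|P\|_F\|v\|$, which proves the lemma. ∎

We record three consequences. Let $v$ be the difference of the two tokens with the largest logits in row $i$. The largest weight in that row is at least $1/n$, and the second is $e^{-\gamma_i}$ times the largest. Hence $C_i\succeq n^{-2}e^{-\gamma_i}vv^\top$ and $\operatorname{tr}C_i\le n^2e^{-\gamma_i}\Delta^2$. Using $\|C_iK^\top\|\ge\|KC_iK^\top\|/\|K\|$, we first obtain

$$
\Big\|\frac{\partial S_i}{\partial Q}\Big\|_F\ge \frac{c\,e^{-\gamma_i}\|x_i\|\,\|Kv\|^2}{\|V^{-1}\|\,\|K\|},\qquad
\Big\|\frac{\partial S_i}{\partial K}\Big\|_F\ge \frac{c\,e^{-\gamma_i}\|Qx_i\|\,\|v\|^2}{\|V^{-1}\|}. \tag{5}
$$

The definition of $H$ gives $\|Qx_i\|\|Kv\|\ge\|x_i\|\|v\|/H$. Thus $\|Kv\|\ge\|v\|/H^2$ and $\|Qx_i\|\ge\|x_i\|/H^2$. For $W\in\{Q,K\}$ this yields

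$$
cH^{-6}\,r\,\delta^2e^{-\gamma_i}\le\Big\|\frac{\partial S_i}{\partial W}\Big\|_F\le CH^2R\,\Delta^2e^{-\gamma_i}. \tag{6}
$$

Finally, $m_i$ is a nonconstant analytic function of $q_i=K^\top Qx_i/\sqrt{d_k}$, and $q_i$ has a density given $\mathcal F_\ell$. So $m_i\neq0$ almost surely, and all three gradients in Lemma 3.1 are nonzero.

### A.3 Forward Pass: Proof of Theorem 3.4

**Step 1: independent increments.** Let $D_\ell$ be the diagonal matrix with entries $\mathbf 1\{(F_1^\ell z_1^\ell)_a>0\}$, and define

$$
J_\ell=I+\alpha_2F_2^\ell D_\ell F_1^\ell,\qquad
U_\ell(v)=\log\frac{\|v+\alpha_1V^\ell v\|}{\|v\|},\qquad
Y_\ell(v)=\log\frac{\|J_\ell v\|}{\|v\|}.
$$

If $v\ne0$ is determined before $V^\ell$ is revealed, then $U_\ell(v)$ has conditionally the law of the first logarithm in (1).

If $v\neq0$ is determined before $F_1^\ell$ is revealed, then $Y_\ell(v)$ has conditionally the law of the second. Indeed, flipping the sign of row $a$ of $F_1$ preserves the law of $F_1$, fixes $(F_1v)_a^2$, and switches $D_{aa}$. The $D_{aa}$ are therefore independent fair bits, independent of the squares $(F_1v)_a^2$. Hence $\|DF_1v\|/\|v\|$ has the law of $\sqrt{2/d}\,\|\sigma(h)\|$, and revealing $F_2$ proves the claim.

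Along any such sequence of vectors, the $U_\ell$ are thus i.i.d. with mean $\lambda_1$, and the $Y_\ell$ are i.i.d. with mean $\lambda_2$.

**Step 2: one layer near alignment.** We claim that there is $C_0$ such that, whenever $\zeta_\ell:=C_0\varepsilon_\ell H_\ell^4\le1$, all rows of $M^\ell$ have the same maximizer and

$$
\Big|\log\frac{\|x_1^{\ell+1}\|}{\|x_1^\ell\|}-U_\ell(x_1^\ell)-Y_\ell(z_1^\ell)\Big|\le\zeta_\ell,\qquad
\Big|\log\frac{\|x_i^{\ell+1}-x_k^{\ell+1}\|}{\|x_i^\ell-x_k^\ell\|}-Y_\ell(z_i^\ell-z_k^\ell)\Big|\le\zeta_\ell. \tag{7}
$$

For large $C_0$ we have $\|x_i\|\ge\|x_1\|/2$. For all $j,j'$,

$$
|(M_{kj}-M_{kj'})-(M_{ij}-M_{ij'})|\le H^2\|x_i-x_k\|\,\|x_j-x_{j'}\|\le\theta\,|M_{ij}-M_{ij'}|,
$$

where $\theta=2H^3\|x_i-x_k\|/\|x_1\|\le1/2$. Lemma A.4 gives the common maximizer, and also

$$
\|m_i-m_k\|=\Big\|\sum_j(A_{ij}-A_{kj})(x_j-x_1)\Big\|\le2n\theta\Delta=4nH^3\varepsilon\,\|x_i-x_k\|.
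$$

Together with $\|m_1-x_1\|\le\Delta$, this implies

$$
\|(z_i-z_k)-(x_i-x_k)\|\le4n\alpha_1H^4\varepsilon\,\|x_i-x_k\|,
$$

$$
\|z_1-(x_1+\alpha_1Vx_1)\|\le\alpha_1H^2\varepsilon\,\|x_1+\alpha_1Vx_1\|.
$$

In particular, $\|z_1\|\ge\|x_1\|/(2H)$ and $\|z_i-z_1\|\le2\Delta\le4H\varepsilon\|z_1\|$. So for every $a$,

$$
|(F_1(z_i-z_1))_a|\le4H^3\varepsilon\,|(F_1z_1)_a|<|(F_1z_1)_a|.
$$

All tokens therefore activate the same ReLU units, and $x_i^{\ell+1}=J_\ell z_i^\ell$ for every $i$. Taking logarithms in the two relative error bounds proves (7).

**Step 3: nearly aligned tokens keep aligning.** Let $\mathcal E$ be the event $\sum_\ell\zeta_\ell<\infty$. We find $\varepsilon_*>0$ such that $\mathbb P(\mathcal E)\ge1/2$ for every input with $\varepsilon_0\le\varepsilon_*$.

By Lemma A.3, Step 1 and the strong law of large numbers, there is $N$, independent of the input, such that the following hold for all $\ell$ with probability at least $1/2$:

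- $H_\ell\le N(\ell+1)^3$;
- each of the sums $\sum_{t<\ell}U_t(x_1^t)$, $\sum_{t<\ell}Y_t(z_1^t)$ and $\sum_{t<\ell}Y_t(z_i^t-z_k^t)$ is within $N+\lambda_1\ell/6$ of its mean.

Choose $\varepsilon_*$ so that

$$
C_0\,\varepsilon_*\sum_{\ell\ge0}e^{3N+2-\lambda_1\ell/2}N^4(\ell+1)^{12}\le1.
$$

On the event above, suppose that $\sum_{t<\ell}\zeta_t\le1$. Summing (7) gives $\varepsilon_t\le\varepsilon_*e^{3N+2-\lambda_1t/2}$ for all $t\le\ell$. Hence $\sum_{t\le\ell}\zeta_t\le1$. By induction, $\mathcal E$ occurs.

**Step 4: alignment can be reached.** Condition on all weights up to and including $V^\ell$, and suppose that $\min_i\|z_i^\ell\|\ge1$. We show that $\varepsilon_{\ell+2}\le\varepsilon_*$ with conditional probability at least a constant $p_0>0$. Fix a small $\rho>0$ and a unit vector $e$.

Choose $f$ for the vectors $z_i^\ell$ by Lemma A.5, and set $t=2/(c_0\rho)$. If $F_1$ has rows $f^\top,-f^\top,0,\dots,0$ and $\alpha_2F_2=t\,e(e_1+e_2)^\top$, then $\alpha_2F_2\sigma(F_1z)=t|\langle f,z\rangle|e$. For weights in a small neighbourhood of these, the same identity holds with error at most $\|z\|$, for all $z$. Since $f$ ranges over a finite set, the probability of this neighbourhood is bounded below. On it, with $w_i=t|\langle f,z_i^\ell\rangle|$,

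$$
\|x_i^{\ell+1}-w_ie\|\le2\|z_i^\ell\|\le\rho\,w_i,\qquad w_i\ge2/\rho .
$$

In layer $\ell+1$, require

$$
\|d_k^{-1/2}Q^\top K-ee^\top\|\le\rho,\qquad\|\alpha_1V-\rho^{-1}I\|\le1,\qquad\alpha_2\|F_1\|\|F_2\|\le\rho.
$$

This event has a fixed positive probability, and on it $M_{ij}=w_iw_j(1+O(\rho))$. Let $w_*=\max_jw_j$. If $w_j\le(1-\sqrt\rho)w_*$, then $M_{ij}$ lies below the maximum of its row by at least $w_iw_*(\sqrt\rho-O(\rho))\ge1/\rho$. Such tokens receive total weight at most $ne^{-1/\rho}$. Hence, for every $i$,

$$
m_i^{\ell+1}=w_*\big(e+O(\sqrt\rho)\big),\qquad x_i^{\ell+2}=\rho^{-1}w_*\big(e+O(\sqrt\rho)\big).
$$

Thus $\varepsilon_{\ell+2}=O(\sqrt\rho)$, which is at most $\varepsilon_*$ for small $\rho$.

**Step 5: conclusion.** Combine (2), Steps 3 and 4, and the Markov property. Almost surely, for all large $\ell$, the conditional probability of $\mathcal E$ given the weights up to $V^\ell$ is at least $p_0/2$. By Lévy's zero–one law, these probabilities converge to $\mathbf 1_{\mathcal E}$. Hence $\mathcal E$ holds almost surely.

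So (7) holds for all large $\ell$, with summable errors. The strong law gives the exponent $\lambda$ for $\|x_1^\ell\|$ and the exponent $\lambda_2$ for every distance. Since $\lambda>\lambda_2$, every token has exponent $\lambda$. The third limit follows because $\|X-\mathbf 1_n\bar x^\top\|_F$ is comparable to $\Delta$. By (3) and Lemma A.3,

$$
\gamma_i^\ell=e^{(\Lambda+o(1))\ell}\qquad\text{for every } i. \tag{8}
$$

Let $j_\ell$ be the maximizer of the first row of $M^\ell$. For large $\ell$ it maximizes every row, by Step 2. Then $e^{-\gamma_i}/n\le1-A_{ij_\ell}\le ne^{-\gamma_i}$, which proves the last claim. ∎

### A.4 Backward Pass: Proofs of Theorem 3.2 and Corollary 3.3

Part (i) of Theorem 3.2 follows from (6) and (8), because the other factors in (6) are $e^{O(\ell)}$. For the remaining parts, we compare the gradient of the output with that of a single layer.

**Lemma A.6** (Propagation of perturbations). *For $W\in\{Q^\ell,K^\ell,V^\ell\}$, let $a$ and $b$ be the minimum and maximum over $j$ of $\log\|\partial S_j^\ell/\partial W\|_F$. Almost surely, for all large $L$ and all $\ell<L$, $i$ and $W$,*

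$$
a-C(b-a)-CL^{3/4}\le\log\Big\|\frac{\partial x_i^L}{\partial W}\Big\|_F-\lambda(L-\ell)\le b+CL^{3/4}.
$$

*Proof.* The network is almost surely differentiable, since no ReLU input is zero. All estimates below hold almost surely for large $L$, uniformly in the indices.

**Step 1: hard attention.** Let $B_t$ be the Jacobian of $X^t\mapsto X^{t+1}$, acting on perturbations $u=(u_1,\dots,u_n)$. Define

$$
(\hat B_tu)_i=J_t(u_i+\alpha_1V^tu_{j_t}),\qquad P_t=J_t(I+\alpha_1V^t).
$$

For large $t$, all tokens have the feed-forward Jacobian $J_t$ and the maximizer $j_t$, by Appendix A.3. By (4), the variation of $m_i$ in the direction $u$ then satisfies

$$
\|\mathrm dm_i-u_{j_t}\|\le Ce^{-\gamma_i}(1+H^2R\Delta)\max_j\|u_j\|.
$$

By (8), it follows that $\|B_t-\hat B_t\|\le\exp(-e^{\Lambda t/2})$ for large $t$. Since $\|\hat B_t\|\le CH_t^3$, both $\|B_t\|$ and $\|\hat B_t\|$ are at most $L^{10}$ for all $t<L$. Telescoping gives

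$$
\|B_{L-1}\cdots B_s-\hat B_{L-1}\cdots\hat B_s\|\le L^{10L+1}\exp\big(-e^{\Lambda\sqrt L/2}\big)\le e^{-L^2}\qquad(\sqrt L\le s\le L). \tag{9}
$$

**Step 2: growth under hard attention.** Let $v_t\ne0$ be $\mathcal F_t$-measurable. By Step 1 of Appendix A.3, the increments $\log(\|J_tv_t\|/\|v_t\|)$ are i.i.d. with mean $\lambda_2$. Likewise, the increments $\log(\|P_tv_t\|/\|v_t\|)$ are i.i.d. with mean $\lambda$. Both have exponential moments near zero. By Chernoff's bound, a sum of at most $L$ consecutive increments deviates from its mean by more than $L^{2/3}$ with probability at most $2e^{-cL^{1/3}}$. Borel–Cantelli gives the following fact.

(∗) Given polynomially many such sequences for each $L$, all their sums over subintervals of $[0,L)$ are within $L^{2/3}$ of their means.

Apply (∗) to the orbits of the basis vectors from every starting time. For $s\le t\le L$, we get

$$
\|J_{t-1}\cdots J_s\|\le e^{\lambda_2(t-s)+O(L^{2/3})},\qquad\|P_{t-1}\cdots P_s\|\le e^{\lambda(t-s)+O(L^{2/3})}. \tag{10}
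$$

If $\hat u^{t+1}=\hat B_t\hat u^t$, then

$$
\hat u_i^{t+1}-\hat u_k^{t+1}=J_t(\hat u_i^t-\hat u_k^t),\qquad
\hat u_i^{t+1}=P_t\hat u_i^t+\alpha_1J_tV^t(\hat u^t_{j_t}-\hat u_i^t). \tag{11}
$$

Unrolling (11) and using (10) gives

$$
\|\hat B_{L-1}\cdots\hat B_s\|\le e^{\lambda(L-s)+O(L^{2/3})}. \tag{12}
$$

**Step 3: the upper bound.** From now on, let $s=\max(\ell+1,\lceil\sqrt L\rceil)$. At most $\sqrt L+2$ blocks lie between $S^\ell$ and $X^s$, and together they amplify a perturbation by at most $e^{O(\sqrt L\log L)}$. Combining this with (9) and (12) proves the upper bound.

**Step 4: a first lower bound.** Apply Lemma A.5 to top right singular vectors of the $n$ maps $\partial S_j^\ell/\partial W$. This gives a unit direction in the space of $W$ along which $\|\mathrm dS_j^\ell\|\ge ce^{a}$ for all $j$. The direction is determined before $F_1^\ell$ is revealed. Let $u_j^t$ be the derivative of $x_j^t$ along it.

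Starting from $\alpha_1\mathrm dS_j^\ell$, every later sublayer acts on this derivative by an isotropic step. Indeed, the variation of $m_j$ is determined before $V$, and the variation of $\sigma(F_1z_j)$ is determined before $F_2$. Lemma A.1 and Markov's inequality give

$$
\mathbb P\big(\|u_j^t\|<L^{-8}\alpha_1\|\mathrm dS_j^\ell\|\big)\le L^{-4}.
$$

Take a union bound over $j$, $W$, $\ell$ and $t\in\{s,L\}$, and apply Borel–Cantelli. Write $\mu=\min_j\|u_j^s\|$ and $\nu=\max_j\|u_j^s\|$. Using Step 3 to bound $\nu$, we obtain

$$
\log\|u_i^L\|\ge a-O(\log L),\qquad\log\mu\ge a-O(\log L),\qquad\log\nu\le b+O(L^{2/3}). \tag{13}
$$

If $b-a>L$, the first inequality already proves the lemma with $C\ge\lambda$. We may therefore assume $b-a\le L$.

**Step 5: the perturbations align.** Set $\hat u^s=u^s$ and $\hat u^{t+1}=\hat B_t\hat u^t$. For $0<p\le1/2$, let $\Phi_t=\sum_j\|\hat u_j^t\|^{-p}$.

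By Lemma A.1 and Jensen's inequality, the step $\hat u_j\mapsto\hat u_j+\alpha_1V\hat u_{j_t}$ increases no term of $\Phi_t$ in conditional expectation. The largest term is at least $\Phi_t/n$, and it belongs to a vector no longer than $\hat u_{j_t}$. That term is multiplied by at most $\kappa^{2p}$, where $\kappa=1-\min(\alpha_1^2,1)/40$. Applying $J_t$ next, we find

$$
\mathbb E[\Phi_{t+1}\mid\mathcal F_t]\le\psi(p)\,\Phi_t,\qquad\psi(p)=\Big(1-\frac{1-\kappa^{2p}}n\Big)\mathbb Ee^{-pY},
$$

where $Y$ is the second logarithm in (1). We have $\psi(0)=1$ and $\psi'(0)=\frac2n\log\kappa-\lambda_2<-\lambda_2$. So we can fix $p,\beta>0$ with $\psi(p)\le e^{-p(\lambda_2+\beta)}$.

By Markov's inequality, $\Phi_t>L^4\psi(p)^{t-s}\Phi_s$ with probability at most $L^{-4}$. A union bound over $W,\ell,t$ and Borel–Cantelli give

$$
\min_j\|\hat u_j^t\|\ge\mu\,L^{-C}e^{(\lambda_2+\beta)(t-s)}\qquad(s\le t\le L). \tag{14}
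$$

**Step 6: the sharp lower bound.** By (10) and (11), the differences $\hat u_j^t-\hat u_k^t$ have norm at most $\nu e^{\lambda_2(t-s)+O(L^{2/3})}$. Put

$$
t_1=s+\big\lceil\beta^{-1}\big(\log(\nu/\mu)+L^{3/4}\big)\big\rceil.
$$

Apply (∗) to the sequences $(\hat u_i^t)_t$. In particular, $\|P_t\hat u_i^t\|\ge e^{-L^{2/3}}\|\hat u_i^t\|$. Together with (14), this shows that for $t_1\le t<L$ the last term in (11) has norm at most $\|P_t\hat u_i^t\|/L$. Summing the logarithmic increments from $t_1$ to $L$, or using (14) directly if $t_1\ge L$, yields

$$
\log\|\hat u_i^L\|\ge\log\mu+\lambda\max(L-t_1,0)-O(L^{2/3}).
$$

By (13) and $b-a\le L$, this implies $\|\hat u_i^L\|\ge\nu e^{-2L}$. By (9), $\|u_i^L-\hat u_i^L\|\le\sqrt n\,\nu e^{-L^2}$. Hence $\|u_i^L\|\ge\|\hat u_i^L\|/2$. Substituting (13) and the definition of $t_1$ completes the proof. ∎

**Proof of Theorem 3.2 (ii) and (iii).** Consider the queries or the keys. By (i), there is an almost surely finite $Z$ such that, for all $\ell$,

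$$
-e^{(1+\eta/2)\Lambda\ell}-Z\le a\le b\le-e^{(1-\eta)\Lambda\ell}+Z.
$$

Also, $(1+C)e^{(1+\eta/2)\Lambda\ell}+\lambda\ell\le e^{(1+\eta)\Lambda\ell}+O(1)$. Lemma A.6 now gives (ii).

For the values, $\|m_j^\ell-x_1^\ell\|\le\Delta_\ell=o(\|x_1^\ell\|)$. Lemma 3.1 and Theorem 3.4 then show that $b-a$ is bounded in $\ell$ and that $a=\lambda\ell+o(\ell)$. Lemma A.6 gives (iii). ∎

**Proof of Corollary 3.3.** By Theorem 3.4, $\|\nabla\mathcal L(X^L)\|\le e^{CL}$ for large $L$. For any $\eta'\in(0,1)$, the chain rule and Theorem 3.2 (ii) give

$$
\log\|\partial\mathcal L/\partial W\|_F\le CL-e^{(1-\eta')\Lambda\ell}.
$$

If $\ell\ge(1+\eta)\ell_*$, then $L\le e^{\Lambda\ell/(1+\eta)}$. Choosing $\eta'$ with $1-\eta'>1/(1+\eta)$ proves the upper bound.

For the squared loss, the gradient is $(\langle w,x_1^L\rangle-y)\,G^\top w$, where $G=\partial x_1^L/\partial W$. Condition on the network. The scalar factor has absolute value below one with probability at most $1/\|x_1^L\|$, which is summable in $L$. Projecting $w$ on a top left singular vector of $G$ gives $\mathbb P(\|G^\top w\|<L^{-3}\|G\|)\le L^{-3}$.

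By a union bound over $\ell$ and Borel–Cantelli, all these gradients eventually have norm at least $L^{-3}\|G\|_F/\sqrt d$. Both lower bounds follow from Theorem 3.2 (ii), applied with $\eta/2$. ∎

### A.5 Proof of Theorem 3.5: The Residual Threshold

Here the constants may depend on $\eta$ and the input, but not on $\ell$, $\alpha_1$ or $\alpha_2$. We show that each of the bounds

$$
H_\ell\le C,\qquad \delta_\ell\ge c,\qquad R_\ell\le Ce^{nT/2},\qquad r_\ell\ge ce^{cT} \tag{15}
$$

fails with probability at most $\eta/4$. The first follows from Lemma A.3, and the second from Lemma A.2 and Markov's inequality.

For the third, note that $\|m_i\|\le\|X\|_F$ and that $\mathbb E\|\sigma(F_1z)\|^2=\|z\|^2$. Lemma A.1 gives

$$
\mathbb E\big[\|X^{t+1}\|_F^2\mid\mathcal F_t\big]\le(1+n\alpha_1^2)(1+\alpha_2^2)\|X^t\|_F^2.
$$

So $\mathbb E\|X^\ell\|_F^2\le e^{nT}\|X^0\|_F^2$, and Markov's inequality applies.

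For the fourth, each $\|x_i^t\|^{-1/2}$ is a nonnegative supermartingale. By the maximal inequality, there is $r_*>0$ such that $\inf_tr_t\ge r_*$ with probability at least $1-\eta/8$. Suppose that $r_t\ge r_*$, and let $x_*$ be a longest token.

The vector $q_i=K^\top Qx_i/\sqrt{d_k}$ is $\|x_i\|$ times a vector with a fixed, rotation-invariant, unbounded law. With conditional probability at least $c$, it therefore satisfies $\langle q_i,x_*\rangle\ge\frac34\|q_i\|R$ and $\|q_i\|\ge4\log n/r_*$. A row of $A$ has entropy at most $\log n$, so

$$
\langle q_i,m_i\rangle=\sum_jA_{ij}M_{ij}\ge\max_jM_{ij}-\log n.
$$

On the event just described, it follows that $\|m_i\|\ge\frac34R-\frac14r_*\ge\frac12\|x_i\|$. Lemmas A.1 and A.2 now give, whenever $r_t\ge r_*$,

$$
\mathbb E\big[\|x_i^{t+1}\|^{-1/2}\mid\mathcal F_t\big]\le(1-c\alpha_1^2)(1-c\alpha_2^2)\,\|x_i^t\|^{-1/2}.
$$

Iterating,

$$
\mathbb E\big[\|x_i^\ell\|^{-1/2}\,\mathbf 1\{r_t\ge r_*\text{ for all }t<\ell\}\big]\le Ce^{-cT}.
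$$

Markov's inequality proves the fourth bound.

On the event (15), inequality (3) gives $ce^{cT}\le\gamma_i\le Ce^{nT}$. Inequality (6) gives

$$
\gamma_i-C(1+T)\le-\log\|\partial S_i^\ell/\partial W\|_F\le\gamma_i+C.
$$

The term linear in $T$ is absorbed by changing the constants. ∎

### A.6 Proof of Proposition 3.6: Divergence of Second Moments

We use the Gaussian isoperimetric inequality (Borell, 1975). It states that if a set has standard Gaussian measure $\mathbb P(\xi\le z)$, with $\xi\sim\mathcal N(0,1)$, then its $t$-neighbourhood has measure at least $\mathbb P(\xi\le z+t)$.

Let $y_1,\dots,y_n$ be distinct vectors with diameter $D$, and let $g$ be a standard Gaussian vector. Let $\gamma$ be the gap between the two largest of the numbers $\langle g,y_j\rangle$. We claim that

$$
\mathbb P(\gamma\le1)\ge\frac{c}{1+D}, \tag{16}
$$

with $c$ depending only on $n$.

For some $j$, the cone on which $j$ is a maximizer has measure at least $1/n$. This cone lies in a half-space through the origin, so its measure is at most $1/2$. Its $1/D$-neighbourhood therefore has additional measure at least $c\min(1,1/D)$. At any additional point $g$, another index $k$ is a maximizer, and $\gamma\le\langle g,y_k-y_j\rangle\le1$. This proves (16).

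Now condition on $\mathcal F_\ell$. For the queries, also condition on $K$ and $V$. With probability at least $1/2$, they satisfy $\|K\|,\|V^{-1}\|\le C$ and $\|K(x_j-x_k)\|\ge c\|x_j-x_k\|$ for all $j,k$. Row $i$ of $M$ then has the form above, with $y_j=\sigma_k\|x_i\|Kx_j/\sqrt{d_k}$.

For the keys, condition on $Q$ and $V$ instead. With probability at least $1/2$, they satisfy $\|V^{-1}\|\le C$ and $c\|x_i\|\le\|Qx_i\|\le C\|x_i\|$. Here $y_j=\sigma_k\|Qx_i\|x_j/\sqrt{d_k}$.

In both cases $D\le C\|x_i\|\Delta$. By (5), the gradient norm is at least $c\|x_i\|\delta^2$ when $\gamma_i\le1$. Hence (16) gives

$$
\mathbb E\Big\|\frac{\partial S_i^\ell}{\partial W^\ell}\Big\|_F^2\ge c\;\mathbb E\,\frac{\|x_i^\ell\|^2\,\delta_\ell^4}{1+\|x_i^\ell\|\Delta_\ell}.
$$

By Theorem 3.4, the fraction is almost surely $e^{(\lambda_1+4\lambda_2+o(1))\ell}$. For every $\eta>0$ and all large $\ell$, it therefore exceeds $e^{(\lambda_1+4\lambda_2-\eta)\ell}$ with probability at least $1/2$. This proves the first claim.

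For the second claim, fix one entry of $W^\ell$. As in Step 4 of Lemma A.6, the derivative of token $i$ with respect to this entry starts from $\alpha_1\mathrm dS_i^\ell$ and evolves by isotropic steps. By Lemma A.1, its second moment never decreases. Summing over the entries completes the proof. ∎
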